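# Decentralized Data Fusion with Dependent Sensors and Sublinear Communication: Conditions for the Optimality of Local Summaries and the Price of Double Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Gaussian process fusion adds up small local summaries, which is justified when the sensors' data are conditionally independent. Mobile sensors that visit the same places violate this assumption. We ask what any protocol can then achieve with much less communication than the data require.

Let a fixed number $K$ of sensors observe $n$ i.i.d. sites in a smooth parametric model, with dependent readings within each site. Suppose that the readings have a positive joint density, or suffer independent dropouts, or come from two sensors with finite alphabets. We prove that the largest Fisher information delivered by any interactive $o(n)$-bit protocol is matched, up to $o(n)$, by one round of additive $O(\log n)$-bit summaries tuned to the parameter value.

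We then consider a Gaussian process whose residuals are independent given a support set, observed by sensors whose measurements overlap in an unknown way. Plain summation double counts, but inflates the error covariance of the support variables by at most $(K+1)^2/(4K)$. No protocol using $o(n/(K\log^5 n))$ bits has an asymptotically smaller worst-case factor, even with one support variable.

## 1 Introduction

A fleet of probe vehicles can collect many more traffic measurements than it can afford to broadcast. In the D²FAS algorithm of Chen et al. (2012), each vehicle therefore compresses its measurements into a local summary of fixed size, and the summaries are added. Their main fusion theorem identifies the result with a sparse approximation of the *Gaussian process* (GP) model in which different vehicles' data are independent given a support set.

Vehicles share roads, so their data are dependent, and the dependence is determined by routes that the summaries do not reveal. Its removal need not require the raw data. The sensors might exchange hashes or sketches, or question one another over many rounds. Can any such protocol improve on adding summaries? Three lines of work bear on this question.

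**Fusion of dependent estimates.** The best linear fusion rule for known cross-covariances is classical (Bar-Shalom and Campo, 1986). For unknown ones, covariance intersection (Julier and Uhlmann, 1997) gives optimal covariance bounds among linear rules for two estimates (Reinhardt et al., 2015). Dasaratha and He (2019) quantify the loss caused by shared sources when Bayesian agents report their beliefs. These results fix what is transmitted, so they do not exclude better messages.

**Estimation under communication constraints.** General lower bounds for interactive protocols are available when the machines' samples are independent given the parameter (Braverman et al., 2016; Barnes et al., 2020). For two dependent terminals, Amari (1989) determined the Fisher information at zero rate for encoders that are symmetric in the samples; see also Han and Amari (1998). Zero-rate converses for hypothesis testing (Shalaby and Papamarcou, 1992) concern error exponents and do not resolve parameter differences of order $n^{-1/2}$.

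**Communication complexity.** The Gap-Hamming theorem (Chakrabarti and Regev, 2012) shows that approximating an inner product to within order $\sqrt n$ takes $\Omega(n)$ bits. Related bounds hold for duplicate-sensitive aggregation (Kuhn and Oshman, 2011). The closest work is that of Hadar et al. (2019), who prove that $C$ interactive bits carry $O(C)$ information about the correlation of a binary or Gaussian pair. In that problem the marginals carry no information. We know of no earlier converse that identifies the optimal information for general models and interactive protocols.

The contributions of this paper are:

- Determining the optimal Fisher information under sublinear communication, for a fixed number of sensors and i.i.d. sites satisfying any of three conditions (Section 3). It is attained by additive summaries, and an example shows that some condition is necessary.
- Showing that, for a GP with independent residuals and unknown overlaps, the unmodified D²FAS estimate has the asymptotically optimal worst-case loss $(K+1)^2/(4K)$ among protocols with $o(n/(K\log^5n))$ bits (Section 4). Here $K$ may grow with $n$.
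- Determining the loss at larger budgets, up to logarithmic factors, in the scalar case (Section 5).

## 2 Models and Protocols

### 2.1 Gaussian Process with Overlapping Observations

Consider $n$ road segments whose measurements are independent given the values at a support set of size $m$. After centering and rescaling,

$$z_i=a_i^\top\theta+\xi_i,\qquad \theta\sim\mathcal N(0,I_m),\qquad \xi_i\sim\mathcal N(0,1), \tag{1}$$

where $\theta,\xi_1,\dots,\xi_n$ are independent and the vectors $a_i$ are known to all sensors. The error in $\theta$ determines the reducible part of the prediction error at unobserved segments.

Sensor $k$ holds $(z_i)_{i\in D_k}$ and does not know the other sets $D_l$. As in Chen et al. (2012), a measurement belongs to its segment, so two sensors observing segment $i$ hold the same value. With $D=\bigcup_kD_k$, the centralized posterior covariance is

$$\Sigma^*=\Big(I+\sum_{i\in D}a_ia_i^\top\Big)^{-1}.$$

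In these coordinates the D²FAS local summary is $\dot z_k=\sum_{i\in D_k}a_iz_i$ and $\dot\Sigma_k=\sum_{i\in D_k}a_ia_i^\top$. For weights $\lambda\in\mathbb R^K$, let

$$\hat\theta_\lambda=\Big(I+\sum_k\lambda_k\dot\Sigma_k\Big)^{-1}\sum_k\lambda_k\dot z_k. \tag{2}$$

D²FAS uses $\lambda=\mathbf 1=(1,\dots,1)$.

### 2.2 General Dependent Sensors

Let $X^1,\dots,X^n$ be i.i.d. *sites*, each distributed as $X=(X_1,\dots,X_K)\sim P_\theta$ on a product of standard Borel spaces. Sensor $k$ holds $\mathbf X_k=(X_k^1,\dots,X_k^n)$. For example, a site may be a neighborhood with correlated GP residuals, and $X_k$ may list the locations and values sampled there by sensor $k$.

We assume that the model is differentiable in quadratic mean at $\theta$. Fix a direction $v$, let $s(X)$ be the score in that direction, and put $S=\sum_is(X^i)$. Write $\|\cdot\|$ for the $L^2$ norm at this fixed $\theta$. The information per site is $J_{\rm full}=\|s\|^2$.

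### 2.3 Fusion Protocols

**Definition 1 (Protocol).** In a *$C$-bit protocol*, the sensors write at most $C$ bits in total on a public board. The board and a shared random seed determine who writes next and when to stop. Each bit is an arbitrary measurable function of the writer's data, the board and the seed. The transcript $\Pi$ consists of the final board and the seed.

This is all-to-all communication with no limit on rounds or computation. The Fisher information finally held by sensor $k$ is

$$J=\big\|\,\mathbb E[S\mid \mathbf X_k,\Pi]\,\big\|^2 \tag{3}$$

(Le Cam and Yang, 1988). Let $J^*(n,C)$ be its supremum over sensors and $C$-bit protocols.

In model (1), let $\mathbf J_\theta$ be the corresponding information matrix. The van Trees inequality (Gill and Levit, 1995) states that every estimate formed by that sensor satisfies

$$\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^\top]\succeq (I+\mathbb E\,\mathbf J_\theta)^{-1}, \tag{4}$$

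where the expectations include the prior.

## 3 Optimality of Local Summaries

**Definition 2 (Additive Information).** A function $g\in L^2(P_\theta)$ is *additive* if $g(X)=\sum_kg_k(X_k)$ almost surely for some measurable $g_k$. Let $\mathcal A$ be the closure of the additive functions, and $s_{\mathcal A}$ the orthogonal projection of $s$ onto $\mathcal A$. The *additive information* is $J_{\rm add}=\|s_{\mathcal A}\|^2$.

We use any one of the following conditions on $P_\theta$.

- **(P) Positivity.** $P_\theta$ has a strictly positive density with respect to a product of $K$ probability measures.
- **(D) Dropouts.** There is a random vector $(a,Y_1,\dots,Y_K)$ with arbitrary law. Each sensor tosses a coin with head probability in $(0,1)$, independently of everything else. It observes $X_k=(a,Y_k)$ on heads and $X_k=(a,\bot)$ on tails, where $\bot$ denotes a missing reading.
- **(F) Two finite sensors.** $K=2$ and both alphabets are finite. The support is arbitrary.

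Condition (P) holds, for instance, for any real signals observed in independent Gaussian sensor noise. Condition (D) allows exact duplicates.

**Theorem 1 (Sublinear Communication).** *Fix $K$, $\theta$ and $v$ in the model of Section 2.2, and assume (P), (D) or (F).*

**A.** *If $C_n=o(n)$, then $J^*(n,C_n)\le nJ_{\rm add}+o(n)$.*

**B.** *There is a one-round protocol, depending on $\theta$ and $v$, whose transcript has information at least $nJ_{\rm add}-o(n)$. Each sensor writes $O(\log n)$ bits encoding a sum over its own readings.*

**C.** *If the alphabets are finite, then for all $n$ and $C$,*

$$J^*(n,C)\le nJ_{\rm add}+c_1C.$$

*If also $J_{\rm add}<J_{\rm full}$, then $J^*(n,C)\ge nJ_{\rm add}+c_2C$ for large $n$ and $c_3\log n\le C\le n$. The positive constants do not depend on $n$ or $C$.*

The proof is given in Appendix B and rests on a two-party inequality in Appendix A. The idea is to express the non-additive part of the score through interactions between two groups of sensors, and to show that each transmitted bit reveals only a bounded amount about these interactions.

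*Remark 1.* Under these conditions, increasing the budget from $O(\log n)$ to any $o(n)$ has no first-order benefit, and neither does interaction. Centralized information is attainable with sublinear communication exactly when the score is additive.

*Remark 2.* Some condition is necessary. Let $X_1$ be uniform on $[0,1)$ and $X_2=X_1+\sqrt2B \bmod 1$, with an independent $B\sim\text{Bernoulli}(\theta)$. For additive $g$,

$$\mathbb E[sg]=\int_0^1\big(g_2(x+\sqrt2\bmod 1)-g_2(x)\big)\,dx=0,$$

as follows by clipping $g_2$ and using dominated convergence. So $J_{\rm add}=0$. However, the two sensors' sums differ by $\sqrt2\sum_iB_i$ modulo $1$, and the possible differences are $\Omega(1/n)$ apart. Hence $O(\log n)$ bits recover all the information.

For the GP model, the optimal summaries do not depend on $\theta$. They are the D²FAS summaries with one scalar weight per sensor. Let $T_i=\{k:i\in D_k\}$ be the set of sensors observing segment $i$.

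**Corollary 1 (Optimal Weights).** *Fix $K$ and $m$ in model (1). Let the $a_i$ be i.i.d. with finite $Q=\mathbb E[aa^\top]\succ0$. Let the $T_i$ be i.i.d., independent of the other variables, and obtained from an arbitrary random set by dropouts as in (D). Define*

$$G_{kl}=\Pr(k,l\in T),\qquad \ell_k=G_{kk},\qquad \lambda=G^{-1}\ell,\qquad \rho=\ell^\top\lambda,$$

*and assume $\ell_k>0$ for all $k$. Then:*

1. *Every $o(n)$-bit protocol has average error covariance at least $(1-o(1))(n\rho Q)^{-1}$.*
2. *$\sqrt n(\hat\theta_\lambda-\theta)$ converges in law to $\mathcal N(0,(\rho Q)^{-1})$. This limit is attainable with $O(\log n)$ bits even if the law of $T$ is unknown.*

The proof is given in Appendix C.

## 4 The Price of Double Counting

We now allow arbitrary sets $D_k$ in model (1).

**Definition 3 (Loss).** The *loss* of a protocol is the least $\Lambda$ such that, for all $D_1,\dots,D_K$, the estimate formed by sensor 1 satisfies $\mathbb E[(\hat\theta-\theta)(\hat\theta-\theta)^\top]\preceq\Lambda\Sigma^*$.

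**Theorem 2 (Minimax Loss).** *Let $K,n\ge2$ and $\Lambda_K=(K+1)^2/(4K)$.*

**A.** *For every $m$ and all $a_1,\dots,a_n$, the D²FAS estimate $\hat\theta_{\mathbf 1}$ has loss at most $\Lambda_K$.*

**B.** *Let $m=1$ and $a_i=1$ for all $i$. There is an absolute constant $c$ such that, for $C\ge1$ and $0<\varepsilon\le1$, the loss $\Lambda$ of every $C$-bit protocol satisfies*

$$\frac1\Lambda\le\frac{(1+\varepsilon)^2}{\Lambda_K}+\frac{c\,C\log^4(2K)\log n}{\varepsilon^2n}. \tag{5}$$

The proof is given in Appendix D. Part A is an instance of the matrix Kantorovich inequality (Marshall and Olkin, 1990). The new assertion is Part B, which shows that the same constant limits nonlinear and interactive protocols.

*Remark.* The factor $\Lambda_K$ is $9/8$ for two sensors and about $8$ for thirty. It arises when half of each sensor's measurements are shared by all sensors and half are its own. The hard instances perturb this pattern slightly. The sensors may know the distribution of the overlaps and still be unable to correct for them.

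## 5 Communication Overhead

Let $\Lambda^*(n,K,C)$ be the infimum of the loss over $C$-bit protocols, for $m=1$ and $a_i=1$.

**Corollary 2 (Trade-off).** *There is an absolute constant $c$ such that, for $K\ge2$ and $cK\log n\le C\le n$,*

$$\Omega\Big(\min\Big\{K,\frac{n}{C\log^5n}\Big\}\Big)\le\Lambda^*(n,K,C)\le O\Big(\min\Big\{K,\frac{n\log n}{C}\Big\}\Big).$$

*Within this range, $\Lambda^*/\Lambda_K\to1$ whenever $n\to\infty$ and $C=o(n/(K\log^5n))$.*

The proof is given in Appendix E. Up to logarithmic factors, plain summation is thus optimal in the worst case until the budget reaches $n/K$ bits. Beyond that point, broadcasting a random sample of raw measurements is optimal.

## 6 Conclusion

For i.i.d. sites under (P), (D) or (F), additive summaries extract, to first order, all the Fisher information that sublinear communication can deliver. In the overlap model, the D²FAS estimate is asymptotically minimax over the stated range of budgets, although it counts measurements repeatedly. Two cases remain open: three or more finite-alphabet sensors with arbitrary support, and residuals that are dependent across sites.

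## Appendix A: A Two-Party Inequality

Let $\mu$ be a law on a finite product set. Call $h(x,y)$ *centered* if $\mathbb E_\mu[h\mid x]=\mathbb E_\mu[h\mid y]=0$.

**Lemma 1.** *Let $(x_i,y_i)$ be i.i.d. with law $\mu$, and let $h_i$ be centered with $|h_i|\le M$. Put $H=\sum_ih_i(x_i,y_i)$. Let $\Pi$ be the transcript of a deterministic $C$-bit protocol between parties holding $x=(x_i)$ and $y=(y_i)$. Then every $u=u_1(x,\Pi)+u_2(y,\Pi)$ satisfies*

$$\mathbb E[Hu]\le c_\mu M\sqrt C\,\|u\|,$$

*where $c_\mu$ depends only on $\mu$.*

The conditioning below is standard in information complexity. The proof is an $L^2$ counterpart of the tensorization argument of Hadar et al. (2019), and for independent fair signs the lemma is essentially a local form of their bound. The use of projections allows an arbitrary $\mu$.

*Proof.* **Step 1: one coordinate.** For a signed measure $\nu$ on the support of $\mu$, define

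$$\nu P_1(x,y)=\nu(y)\mu(x\mid y),\qquad \nu P_2(x,y)=\nu(x)\mu(y\mid x).$$

For a probability measure $\nu$, let $\mathcal D(\nu)=\mathrm{KL}(\nu\,\|\,\nu P_1)+\mathrm{KL}(\nu\,\|\,\nu P_2)$. Let $h$ be centered with $|h|\le M$, and let $p$ be its projection in $L^2(\nu)$ onto the functions $\alpha(x)+\beta(y)$. We claim that

$$\mathbb E_\nu[p^2]\le c'_\mu M^2\mathcal D(\nu). \tag{6}$$

View the support of $\mu$ as a bipartite graph. Both $\mathbb E_\nu[p^2]$ and $\mathcal D(\nu)$ are $\nu$-averages of the corresponding quantities on its connected components, and $h$ is centered on each component. We may therefore assume that the graph is connected.

If a signed measure is fixed by both $P_1$ and $P_2$, its density with respect to $\mu$ depends only on $x$ and also only on $y$, so it is constant. The linear map $\omega\mapsto(\omega-\omega P_1,\omega-\omega P_2)$ is thus injective on measures of total mass zero. Finite dimensionality and Pinsker's inequality give

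$$\|\nu-\mu\|_1^2\le c''_\mu\mathcal D(\nu).$$

Let $b$ be the smallest positive mass of $\mu$. If $\|\nu-\mu\|_1\ge b/2$, then (6) follows from $\mathbb E_\nu[p^2]\le M^2$. Otherwise $\nu\ge b/2$ on the support. Since $\mathbb E_\mu[hp]=0$,

$$\mathbb E_\nu[p^2]=\mathbb E_\nu[hp]=\mathbb E_\nu[hp(1-\mu/\nu)]\le\frac{2M}{b}\|\nu-\mu\|_1\sqrt{\mathbb E_\nu[p^2]},$$

which again gives (6).

**Step 2: orthogonality.** Put $Z_i=(\Pi,x_{<i},y_{>i})$. Let $p_i$ be the projection of $h_i(x_i,y_i)$ onto the functions $\alpha(x_i,Z_i)+\beta(y_i,Z_i)$, and let $g_i=h_i-p_i$.

The inputs producing a given transcript form a rectangle $A\times B$. Given $Z_i$, the remaining variables have probability proportional to

$$\mu(x_i,y_i)\Big[1_A(x)\prod_{j>i}\mu(x_j,y_j)\Big]\Big[1_B(y)\prod_{j<i}\mu(x_j,y_j)\Big].$$

The free variables in the first bracket are $x_i,x_{>i}$, and those in the second are $y_i,y_{<i}$. Hence $y_i$ is independent of $x_{>i}$ given $(x_i,Z_i)$, and $x_i$ is independent of $y_{<i}$ given $(y_i,Z_i)$. By construction $\mathbb E[g_i\mid x_i,Z_i]=\mathbb E[g_i\mid y_i,Z_i]=0$, so

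$$\mathbb E[g_i\mid x,y_{>i},\Pi]=0,\qquad \mathbb E[g_i\mid y,x_{<i},\Pi]=0. \tag{7}$$

For $j>i$, both $h_j$ and $g_j$ are functions of $(x,y_{>i},\Pi)$. For $j<i$, both are functions of $(y,x_{<i},\Pi)$. By (7), $g_i$ is orthogonal to all of them, and also to $u$. The $h_i$ are mutually orthogonal, and $\mathbb E[h_ig_i]=\|g_i\|^2$. Thus $\Gamma=\sum_ig_i$ satisfies

$$\mathbb E[\Gamma u]=0,\qquad \|H-\Gamma\|^2=\sum_i\big(\|h_i\|^2-\|g_i\|^2\big)=\sum_i\|p_i\|^2. \tag{8}$$

**Step 3: information.** Apply (6) to the conditional law $\nu_i$ of $(x_i,y_i)$ given $Z_i$. By independence of the coordinates,

$$\begin{aligned}
\mathbb E\,\mathcal D(\nu_i)&=I(x_i;Z_i\mid y_i)+I(y_i;Z_i\mid x_i)\\
&\le I(x_i;\Pi\mid x_{<i},y)+I(y_i;\Pi\mid y_{>i},x).
\end{aligned}$$

By the chain rule, these bounds sum to $I(x;\Pi\mid y)+I(y;\Pi\mid x)\le2C\ln2$. Hence $\|H-\Gamma\|^2\le 2c'_\mu M^2C$. The lemma follows from $\mathbb E[Hu]=\mathbb E[(H-\Gamma)u]$ and Cauchy–Schwarz. ∎

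## Appendix B: Proof of Theorem 1

Fix a $C$-bit protocol. Let $\mathcal V$ be the space of square-integrable variables of the form $\sum_ku_k(\mathbf X_k,\Pi)$ with measurable $u_k$.

**Lemma 2.** *Suppose $S=S_0+R$, where $S_0\in\mathcal V$, $\mathbb E[S_0R]=0$, and $\mathbb E[Ru]\le\Delta\|u\|$ for all $u\in\mathcal V$. Then the information (3) satisfies $J\le\|S_0\|^2+\Delta^2$.*

*Proof.* The variable $\psi=\mathbb E[S\mid\mathbf X_k,\Pi]$ lies in $\mathcal V$, and $J=\|\psi\|^2=\mathbb E[S\psi]$. Therefore

$$\begin{aligned}
2J&=2\mathbb E[S_0\psi]+2\mathbb E[R(\psi-S_0)]\\
&\le2\mathbb E[S_0\psi]+\Delta^2+\|\psi-S_0\|^2=J+\|S_0\|^2+\Delta^2.\qquad∎
\end{aligned}$$

A *square* is a way of generating $X\sim P_\theta$ from a variable $W$ and two fair signs $\sigma,\tau$, all independent, such that a fixed group of sensors has readings determined by $(W,\sigma)$ and the remaining sensors have readings determined by $(W,\tau)$. An *interaction of size $M$* is a function

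$$f(X)=\mathbb E[\chi(W)\sigma\tau\mid X],\qquad |\chi|\le M,$$

arising from some square.

**Lemma 3.** *There is an absolute constant $c_0$ such that every interaction $f$ of size $M$ and every $u\in\mathcal V$ satisfy*

$$\mathbb E\Big[u\sum_if(X^i)\Big]\le c_0M\sqrt C\,\|u\|.$$

*Proof.* Generate the sites independently from the square. Since $u$ is a function of the data and the seed, the left side equals $\mathbb E[u\sum_i\chi(W_i)\sigma_i\tau_i]$.

Condition on the seed and all $W_i$. The protocol becomes a deterministic two-party protocol on the sign vectors, and $u$ has the form required by Lemma 1. Apply that lemma with $\mu$ uniform on $\{\pm1\}^2$, and average using Jensen's inequality. ∎

**Lemma 4.** *Under (P) or (D), a function $g\in L^2(P_\theta)$ is orthogonal to all interactions if and only if it is additive. Hence the additive functions form a closed space, and the interactions span a dense subspace of $\mathcal A^\perp$.*

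The use of dropouts here resembles the anchoring of Bavarian et al. (2017).

*Proof.* Orthogonality to all interactions means that $\mathbb E[\sigma\tau g(X)\mid W]=0$ in every square. This holds for additive $g$.

For the converse, recall that a function $F$ on $\{0,1\}^K$ whose mixed second differences all vanish satisfies

$$F(b)=F(0)+\sum_kb_k\big(F(e_k)-F(0)\big). \tag{9}$$

*Case (D).* A coin with head probability $q$ can be generated by using a fair sign with probability $2\min(q,1-q)$, and taking its likelier value otherwise. Generate the coins of two sensors $k\ne l$ in this way from $\sigma$ and $\tau$, and put all other randomness into $W$. This is a square.

Let $F(b)$ be the value of $g$ when the coin vector is $b$. With positive probability, independently of $(a,Y)$, both signs are used and the other coins take any prescribed values. Orthogonality therefore makes all mixed second differences of $F$ vanish, for almost every $(a,Y)$. In (9), $F(0)$ depends only on $a$, and the $k$th summand depends only on $X_k$. So $g$ is additive. Each term is also square-integrable, because the coin vectors $0$ and $e_k$ have positive probability.

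*Case (P).* Let $\varphi>0$ be the density with respect to $\nu=\bigotimes_k\nu_k$. Fix $k\ne l$. Let $w$ consist of two draws from $\nu_k$, two from $\nu_l$, and one from each other factor, all independent. Denote its law by $\tilde\nu$. Two signs select one of four corners $x^{\sigma\tau}(w)$, each of which has law $\nu$.

Give $w$ the measure $\min_{\sigma,\tau}\varphi(x^{\sigma\tau}(w))\,\tilde\nu(dw)$. A uniformly chosen corner then has measure at most $P_\theta$. Generate the remaining mass of $P_\theta$ by letting $W$ specify $X$ outright. This is a square.

The minimum is positive, so orthogonality gives $\sum_{\sigma,\tau}\sigma\tau\,g(x^{\sigma\tau})=0$ for $\tilde\nu$-almost every $w$. Now draw independent $x,x'\sim\nu$. Let $F(b)$ be $g$ evaluated at the point that uses $x_k$ where $b_k=1$ and $x'_k$ elsewhere. Almost surely, all mixed second differences of $F$ vanish. Fix a suitable $x'$ by Fubini's theorem. Then (9) with $b=\mathbf 1$ shows that $g$ is additive. ∎

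**Part A and the upper bound in Part C.** Put $r=s-s_{\mathcal A}$, $S_0=\sum_is_{\mathcal A}(X^i)$ and $R=\sum_ir(X^i)$. The function $s_{\mathcal A}$ is additive, by Lemma 4 or by finite dimensionality, and has mean zero. Thus $S_0\in\mathcal V$, $\|S_0\|^2=nJ_{\rm add}$ and $\mathbb E[S_0R]=0$.

Under (F), $r$ is bounded and centered. Lemma 1, applied conditionally on the seed, allows $\Delta=O(\sqrt C)$ in Lemma 2.

Under (P) or (D), fix $\delta>0$. By Lemma 4, $r$ is a finite sum of interactions plus a mean-zero remainder of norm at most $\delta$. Lemma 3 and Cauchy–Schwarz allow $\Delta=c_\delta\sqrt C+\delta\sqrt n$, with $c_\delta$ independent of $n$ and of the protocol. Lemma 2 gives

$$J^*(n,C)\le nJ_{\rm add}+\big(c_\delta\sqrt C+\delta\sqrt n\big)^2.$$

Letting $n\to\infty$ and then $\delta\to0$ proves Part A. For finite alphabets the span of the interactions is closed, so we may take $\delta=0$.

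**Part B.** Write $s_{\mathcal A}=\sum_kg_k(X_k)$. The individual $g_k$ need not be integrable, so we add modulo a large number, in the manner of Körner and Marton (1979).

Sensor $k$ rounds $\sum_ig_k(X_k^i)$ to a multiple of $1/n$ and writes it modulo $n^2$. This takes $O(\log n)$ bits. Let $\psi\in[-n^2/2,n^2/2)$ represent the sum of the messages.

For large $n$, we have $|\psi-S_0|\le K/n$ when $|S_0|\le n^2/4$, and $|\psi-S_0|\le3|S_0|$ otherwise. The variables $S_0^2/n$ are uniformly integrable, by the central limit theorem and their constant mean. Hence $\|\psi-S_0\|=o(\sqrt n)$. The information in the transcript is at least

$$\|S\|^2-\|S-\psi\|^2=nJ_{\rm add}-o(n).$$

**The lower bound in Part C.** Use half the budget to write $b=\Theta(C)$ complete sites. Use the other half to run Part B on the remaining sites. Since $s_{\mathcal A}$ is bounded, the error in the additive sum is at most $K/n$ for large $n$. The transcript therefore determines a $\psi$ with

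$$\|S-\psi\|^2\le(n-b)(J_{\rm full}-J_{\rm add})+o(1).$$

Its information is at least $nJ_{\rm add}+b(J_{\rm full}-J_{\rm add})-o(1)$. ∎

## Appendix C: Proof of Corollary 1

Independent dropouts and $\ell_k>0$ make $G$ positive definite. Put

$$\lambda(T)=\sum_{k\in T}\lambda_k,\qquad r(T)=1\{T\ne\emptyset\}-\lambda(T).$$

The equations $G\lambda=\ell$ give

$$\mathbb E[r(T)1\{k\in T\}]=0\ \text{ for all }k,\qquad \mathbb E\lambda(T)=\mathbb E\lambda(T)^2=\rho. \tag{10}$$

The score is $s=1\{T\ne\emptyset\}\,\xi\,v^\top a$, and the function $\lambda(T)\xi v^\top a$ is additive. Their difference $r(T)\xi v^\top a$ has conditional mean zero given each $X_k$. When $k\in T$ this follows from (10), and when $k\notin T$ it follows from $\mathbb E\xi=0$. Under (D), additive functions have square-integrable components, as shown in Lemma 4. Hence $s_{\mathcal A}=\lambda(T)\xi v^\top a$ and $J_{\rm add}=\rho\,v^\top Qv$.

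Since $\mathbf J_\theta\preceq nQ$, Theorem 1A and the reverse Fatou lemma show that every limit point of $\mathbb E\mathbf J_\theta/n$ is at most $\rho Q$. The first claim follows from (4).

For the second claim, (10) gives

$$\frac1n\sum_k\lambda_k\dot\Sigma_k\to\rho Q,\qquad \frac1{\sqrt n}\sum_k\lambda_k(\dot z_k-\dot\Sigma_k\theta)\Rightarrow\mathcal N(0,\rho Q),$$

which yields the stated limit. By Slutsky's theorem, the limit is unchanged if $\lambda$ is estimated from the sets $T_i$ of the first $\lceil\log n\rceil$ segments. It is also unchanged if the summaries' entries are clipped at $n^2$ and rounded to multiples of $1/n$. ∎

## Appendix D: Proof of Theorem 2

**Part A.** For $i\in D$, let $t_i=|T_i|\in[1,K]$. Put $M_j=I+\sum_{i\in D}t_i^ja_ia_i^\top$ for $j=0,1,2$. Then $\Sigma^*=M_0^{-1}$ and

$$\hat\theta_{\mathbf 1}-\theta=M_1^{-1}\Big(\sum_{i\in D}t_ia_i\xi_i-\theta\Big).$$

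The error covariance is $M_1^{-1}M_2M_1^{-1}$. Since $t^2\le(K+1)t-K$ on $[1,K]$, we have $M_2\preceq(K+1)M_1-KM_0$. With $N=M_1^{-1}-\frac{K+1}{2K}M_0^{-1}$, this gives

$$M_1^{-1}M_2M_1^{-1}\preceq\Lambda_KM_0^{-1}-KNM_0N\preceq\Lambda_K\Sigma^*.$$

**Part B.** We construct a hard distribution and decompose its score along a binary tree of sensors. Such trees also appear in the disjointness argument of Bar-Yossef et al. (2004).

*Step 1: the distribution.* Take a full binary tree of depth $d=\lceil\log_2K\rceil$ whose leaves are the sensors. Identify each node with the set of leaves below it, and let $d_k$ be the depth of leaf $k$. Put $p=1/(8K)$ and $\eta=\varepsilon p/d$. Draw the $T_i$ independently from the following mixture.

- With probability $p$, take $T=\{1,\dots,K\}$.
- For each $k$, with probability $p+2\eta(d-d_k)$, take $T=\{k\}$.
- For each internal node $V$, with probability $4\eta$, *select* $V$ and draw fair signs $\sigma,\tau$. Starting from the empty set, include the left child of $V$ if $\sigma=1$ and the right child if $\tau=1$.
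- Otherwise take $T=\emptyset$.

The first three cases have total probability at most $(7K+1)p\le1$. Every nonempty $T$ is a node of the tree. Every sensor belongs to $T$ with the same probability $\ell=2p(1+\varepsilon)$. Also,

$$q:=\Pr(T\ne\emptyset)\ge(K+1)p\ge1/8.$$

*Step 2: the additive part.* Let $\lambda(T)=\sum_{k\in T}\lambda_k$ be the projection of $1\{T\ne\emptyset\}$ onto the span of the indicators $1\{k\in T\}$. Define $r$ as in Appendix C and $\rho=\mathbb E\lambda(T)^2$, so that (10) holds. Then $\rho=\ell\sum_k\lambda_k$, and

$$\rho\ge p\sum_k\lambda_k^2+p\Big(\sum_k\lambda_k\Big)^2\ge p\,\frac{K+1}{K}\,\frac{\rho^2}{\ell^2}.$$

Consequently,

$$\rho\le(1+\varepsilon)^2\frac{4Kp}{K+1}\le\frac{(1+\varepsilon)^2q}{\Lambda_K}. \tag{11}$$

In particular $\rho\le16p$, and also $\ell\le4p$.

*Step 3: the remainder.* For each node $V$, put $\gamma_V=\mathbb E[r(T)1\{T\supseteq V\}]$. By (10), $\gamma_V=0$ at the leaves. For any $k\in V$,

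$$|\gamma_V|\le\mathbb E\big[(1+|\lambda(T)|)1\{k\in T\}\big]\le\ell+\sqrt{\ell\rho}\le12p.$$

Set $w=\gamma_V\sigma\tau/\eta$ when $V$ is selected, and $w=0$ when no node is selected. Then $|w|\le12d/\varepsilon$. For every node $V$ with parent $V'$,

$$\mathbb E[w1\{T=V\}]=\gamma_V-\gamma_{V'}=\Pr(T=V)\,r(V), \tag{12}$$

where $\gamma_{V'}$ is read as zero if $V$ is the root.

Fix $\theta$. Let $\tilde\xi$ be $\xi$ clipped to $[-t,t]$, where $t=\sqrt{2\ln n}$. Then $\mathbb E\tilde\xi=0$ and $\mathbb E(\xi-\tilde\xi)^2\le e^{-t^2/2}=1/n$. The readings $X$ of a segment reveal $T$, and reveal $\xi$ unless $T=\emptyset$. By (12) and $r(\emptyset)=0$,

$$\mathbb E[w\tilde\xi\mid X]=r(T)\tilde\xi.$$

Write $w=\sum_{j=0}^{d-1}w_j$ according to the depth of the selected node. For each $j$, let $W$ contain $\xi$ and all the mixture's choices, except the signs when the selected node has depth $j$. Use dummy signs in all other cases. Group together the sensors lying in left children of depth-$j$ nodes. Nodes of equal depth are disjoint, so this is a square.

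Hence $r(T)\tilde\xi=\sum_j\mathbb E[w_j\tilde\xi\mid X]$ is a sum of $d$ interactions, each of size $12dt/\varepsilon$.

*Step 4: the risk.* Put $S_0=\sum_i\lambda(T_i)\xi_i\in\mathcal V$ and $R=\sum_ir(T_i)\xi_i$. They are orthogonal by (10). Since $\mathbb E\,r(T)^2\le1$, replacing each $\xi_i$ by $\tilde\xi_i$ changes $R$ by at most $1$ in norm. By Lemma 3, we may apply Lemma 2 with

$$\Delta=1+12c_0d^2t\sqrt C/\varepsilon.$$

So $J\le n\rho+\Delta^2$ for every $\theta$. By (4), the mean squared error averaged over the random sets is at least $1/(1+n\rho+\Delta^2)$.

On the other hand, $|D|$ is binomial with parameters $n$ and $q$. A protocol of loss $\Lambda$ therefore has average error at most $\Lambda\,\mathbb E[1/(1+|D|)]\le\Lambda/(nq)$. Thus

$$\frac1\Lambda\le\frac\rho q+\frac{8(1+\Delta^2)}n,$$

and (11) gives (5). ∎

## Appendix E: Proof of Corollary 2

The lower bound is (5) with $\varepsilon=1$. If $CK\log^5n/n\to0$, letting $\varepsilon\to0$ slowly in (5) gives $\Lambda^*\ge(1-o(1))\Lambda_K$.

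For the upper bounds, clip every transmitted real number at $n^3$ and round it to a multiple of $n^{-3}$. Each such number is a centered Gaussian with standard deviation at most $2n$. In both protocols below, quantization therefore changes the estimate by $O(n^{-2})$ in $L^2$. This is negligible because $\Sigma^*\ge1/(n+1)$.

Sending the local summaries takes $O(K\log n)$ bits and has loss at most $(1+o(1))\Lambda_K$ by Theorem 2A.

Alternatively, use the seed to choose $b$ segments uniformly without replacement. The sensors take turns writing their measurements of the chosen segments that are not yet on the board. This takes $O((b+K)\log n)$ bits, so $b=\Theta(C/\log n)$ is affordable. If $L$ measurements are written, their posterior mean has mean squared error $1/(1+L)$. Vandermonde's identity gives

$$\mathbb E\frac1{1+L}=\frac{\sum_{j\ge0}\binom{|D|+1}{j+1}\binom{n-|D|}{b-j}}{(|D|+1)\binom nb}\le\frac{n+1}{(b+1)(|D|+1)}.$$

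The loss is therefore $O(n\log n/C)$. ∎
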